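# COUNTING DISAGREEMENTS AT THE CUTOFF: A SHORT PROOF OF RADIAL PROTECTION

Claude

*Autonomous unpublished manuscript*

## Abstract

Radial confidence bounds cover the gains of sequentially learned treatment rules over all version weights and a grid of budgets, with a sharp critical value at each budget. The difficult part of their justification is that every evaluation estimates its own rank cutoff. The existing proof expands that cutoff and controls the resulting random increment with an empirical-process maximal inequality. We give a proof that needs neither step. The sample rule and the population rule are nested, so their total disagreement equals the deviation of one binomial count. An exact identity and three second-moment bounds then control the whole effect of ranking at every sample size. This yields the radial protection theorem under its original assumptions, including exact limiting coverage and minimality of the multiplier.

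## 1 Introduction

Suppose an analyst wants the benefit of treating the best-ranked 20% of a population. The population cutoff is unknown, so she takes the best-ranked 20% of a fresh trial cohort. Whether one person is included now depends on everyone else, and her estimate is no longer an average of independent terms. If she uses the result to choose the next ranking model, the distribution of the next evaluation is also random.

Anonymous (2027) constructs confidence bounds that allow both kinds of dependence. That paper's rectangular theorem takes valid component bands as given and combines them by a union bound. Its principal result, and our subject, is the *radial protection* theorem (its Theorem 3). This theorem starts from assumptions on the data and finds the exact cost of choosing version weights after evaluation.

The proof has two parts. The first replaces each ranked estimate by an average of conditionally independent terms. The second combines these averages by iterated conditioning and the Cauchy–Schwarz inequality. The second part is short. The first, Proposition 4 of that paper, uses a quantile expansion, a boundary integral, a local maximal inequality for VC classes with truncation, and a separate bound for a fractionally treated record.

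We replace the first part by a comparison of two lists: the records treated by the sample rule and those treated by the population rule. Section 2 states the resulting inequality, and Section 3 states the theorem. Appendix B contains the complete proof. It uses no result of Anonymous (2027). Its outside tools are the inequalities of Chebyshev, Hölder, and Cauchy–Schwarz, and the Lévy continuity, Slutsky, and portmanteau theorems.

**Related work.** For a fixed score, the estimator is a sum of induced order statistics, whose asymptotic normality is well known. Conditioning on the ranks to separate regression from residual goes back to Bhattacharya (1974); see also Gribkova et al. (2022). In treatment targeting, limit theorems have been obtained through $L$-statistics (Yadlowsky et al., 2025), linearization of the threshold (Sverdrup et al., 2025), empirical processes (Boehmer et al., 2024), and functional limits for induced order statistics (Li & Imai, 2026). Centering at the boundary effect appears in the influence function of Luedtke & van der Laan (2016a). Binomial counts are standard tools for sample quantiles and trimmed sums (Ghosh, 1971; Gribkova & Helmers, 2011). Anonymous (2027, Proposition 12) counts disagreements between nested rules to bound a deployment error; we apply the same count to estimation. Sequential standardization follows Luedtke & van der Laan (2016b) and Anonymous (2027). The Gaussian calculation over nonnegative weights is classical (Kudô, 1963; Bohrer & Francis, 1972). Our contribution is to combine these ideas into a finite-sample bound that is enough to prove the full theorem.

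## 2 How ranking changes one evaluation

Take ten records and budget $0.35$, and suppose five records lie above the population cutoff. In decreasing rank order, the sample rule assigns $(1,1,1,\tfrac12,0,0,\ldots)$ and the population rule assigns $(1,1,1,1,1,0,\ldots)$. The differences all have the same sign, so their absolute values sum to $|5-3.5|$. They also occur only next to the cutoff.

In general, let $(R_i,V_i)$, $1\le i\le m$, be i.i.d. pairs of a uniform rank on $(0,1)$ and a square-integrable signal. Fix $q\in(0,1)$ and put $r=1-q$. The population rule is $\pi_i=\mathbf 1\{R_i>r\}$. The sample rule gives the record with the $j$th largest rank the allocation

$$a_i=\min\{1,(qm-j+1)^+\}. \tag{1}$$

Let $g$ be a version of $g(x)=E(V\mid R=x)$, and set $\gamma=g(r)$ and $\xi_i=\pi_i(V_i-\gamma)$.

Both rules spend the budget exactly: $m^{-1}\sum_i a_i=q=E\pi$. Subtracting $\gamma$ from the signal therefore moves the estimate and its target by the same amount, which gives

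$$\sqrt m\Big\{\frac1m\sum_i a_iV_i-E(\pi V)\Big\}=\frac1{\sqrt m}\sum_i(\xi_i-E\xi)+D,
\qquad D=\frac1{\sqrt m}\sum_i(a_i-\pi_i)(V_i-\gamma). \tag{2}$$

The first term on the right is an i.i.d. sum. The remainder $D$ involves only records on which the rules disagree.

**Lemma 1 (Disagreement bound).** *For $0<h\le\min(q,1-q)$, let*

$$\omega(h)=\sup_{|x-r|\le h}|g(x)-\gamma|,\qquad v(h)=\big[E\,V^2\mathbf 1\{|R-r|\le h\}\big]^{1/2}.$$

*Then, for every $m$,*

$$E(1\wedge|D|)\le\frac1{2mh^2}+\frac{\omega(h)}2+v(h). \tag{3}$$

The first term bounds the chance of a disagreement farther than $h$ from the cutoff. The second bounds the drift of the mean signal inside that window, and the third bounds the noise there. The constants do not depend on the distribution. The lemma can thus be applied conditionally on any training history, whether or not the learned rules converge. Appendix B.1 gives the proof.

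## 3 Radial bounds for choosing weights and budgets

### 3.1 Versions and their gains

The sample is divided into ordered folds $I_1,\ldots,I_K$, with $K$ fixed. Version $k\ge2$ is learned from the history $\mathcal H_{k-1}$ and evaluated on $I_k$. Its gain $G_k(q)$ is the population benefit of treating its top fraction $q$. The estimate $\widehat G_k(q)$ averages a fitted treatment-effect signal with the allocation (1), and $\widehat{\mathrm{se}}_k(q)$ is its estimated conditional standard error. Appendix A gives these definitions and the conditions A1–A4.

Fix a finite grid $\mathcal Q\subset(0,1)$ and a set $S$ of $d$ versions. Let $\Lambda(S)$ be the simplex of weights on $S$, and write $G^\lambda=\sum_k\lambda_kG_k$ and $\widehat G^\lambda=\sum_k\lambda_k\widehat G_k$. For a multiplier $\kappa$, the event that the radial bound covers every mixture at budget $q$ is

$$\mathcal C_q(\kappa)=\Big\{G^\lambda(q)\ge\widehat G^\lambda(q)-\kappa\Big[\sum_{k\in S}\lambda_k^2\,\widehat{\mathrm{se}}_k^2(q)\Big]^{1/2}\ \text{ for all }\lambda\in\Lambda(S)\Big\}.$$

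### 3.2 Compute the coverage of every multiplier

For $W\sim N(0,I_d)$, let $F_d$ be the distribution function of $\|W^+\|_2^2$, with positive parts taken coordinatewise. Given error allowances $\beta_q\ge0$ with $\sum_q\beta_q\le\alpha<1$, let $\kappa_q\ge0$ be the square root of the $1-\beta_q$ quantile of $F_d$. A zero allowance gives the vacuous bound $-\infty$.

**Theorem 2 (Radial protection; Anonymous, 2027, Theorem 3).** *Assume A1–A4 and consistent conditional standard errors. Then*

$$\liminf_n P\Big\{\bigcap_{q\in\mathcal Q}\mathcal C_q(\kappa_q)\Big\}\ge1-\alpha. \tag{4}$$

*If $q$ is nondegenerate and $0<\beta_q<1-2^{-d}$, then $P\{\mathcal C_q(\kappa_q)\}\to1-\beta_q$, and every constant $\kappa<\kappa_q$ has $\limsup_nP\{\mathcal C_q(\kappa)\}<1-\beta_q$.*

All three conclusions come from one limit. At a nondegenerate budget,

$$P\{\mathcal C_q(\kappa)\}\longrightarrow F_d(\kappa^2)\qquad\text{for every }\kappa\ge0. \tag{5}$$

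Appendix B.2 proves it in three steps. Lemma 1 removes the ranking from each fold. Conditioning on successive histories gives independent normal limits for the standardized errors. Cauchy–Schwarz then identifies the worst weights.

## 4 What the argument replaces

Table 1 compares the two treatments of a single fold. The later steps, which combine folds and optimize weights, follow Anonymous (2027), and we claim no simplification of them.

**Table 1:** The single-fold argument. The left column follows Appendix A.3 of Anonymous (2027).

| Original proof | Present proof |
|---|---|
| Asymptotic linear expansion of the sample cutoff | Not needed; Chebyshev's inequality locates the disagreements |
| Boundary integral, combined with that expansion | Exact identity (2) and one binomial variance |
| VC local maximal inequality on a random interval, with truncation | Variance of a sum of uncorrelated terms on a fixed window |
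| Maximum of the signals, for the fractional record | Not needed; included in (1) |

The fixed-score theorems in Section 1 do not offer a shortcut. Here the law of $(R,V)$ is random, changes with $n$, and need not converge. Its regression $g$ is controlled only within $O(m^{-1/2})$ of the cutoff, so bounded variation and continuity on a fixed interval are unavailable. Those theorems would have to be reproved along such an array. Lemma 1 applies to it as stated.

Consistency of the standard errors is a hypothesis of the original theorem as well as ours. It conceals no empirical-process argument: Appendix C.2 meets it under A1–A4 with an explicit estimator. Appendix C.1 recovers the extensions that accompany the original theorem. We do not treat that paper's separate results on bootstrap and subsampling laws.

## 5 Conclusion

Radial protection does not require the asymptotic behavior of the estimated cutoff. It is enough to know how much the sample and population rules disagree, and where. Both questions concern binomial counts, and second moments answer them under the original assumptions.

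## AI use statement

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## A Setting and conditions

### A.1 Ranks, signals, and estimates

An observation is $O=(X,A,Y)$, and $\tau(x)$ is the conditional treatment effect. Each record has an independent uniform tie key $U$. The increasing histories $\mathcal H_k$ contain the partition and all data and keys through fold $k$. Write $E_{k-1}$ for expectation given $\mathcal H_{k-1}$, and $m_k=|I_k|$. Dependence on the total sample size $n$ is suppressed.

Version $k$ has a score $s_k$ and a fitted signal $V_k=\Gamma(O;\widehat\eta_k)$. In Anonymous (2027), $\Gamma$ is the augmented inverse-probability signal; its formula plays no role below. If $H_k$ is the conditional distribution function of $s_k(X)$, the randomized rank

$$R_k=(1-U)\,H_k\{s_k(X)^-\}+U\,H_k\{s_k(X)\}$$

is conditionally uniform. Sorting by score and then by key almost surely agrees with sorting by this rank. With $a_{ki}(q)$ given by (1) within fold $k$,

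$$G_k(q)=E_{k-1}\big[\mathbf 1\{R_k>1-q\}\tau(X)\big],\qquad \widehat G_k(q)=\frac1{m_k}\sum_{i\in I_k}a_{ki}(q)V_{ki}.$$

At a fixed budget, let $\pi_k,g_k,\gamma_k,\xi_k,D_k,\omega_k,v_k$ be the objects of Section 2 for the conditional law of $(R_k,V_k)$. Put $\sigma_k^2=\operatorname{Var}(\xi_k\mid\mathcal H_{k-1})$. The variable $\xi_k-E_{k-1}\xi_k$ is the influence function denoted $\phi^\dagger_{k,q}$ in the original paper.

### A.2 Conditions used

We use the following parts of the original A1–A4, for each $k\in S$ and $q\in\mathcal Q$.

**A1 (Sampling).** The pair $(s_k,\widehat\eta_k)$ is $\mathcal H_{k-1}$-measurable. The records $(O_i,U_i)$, $i\in I_k$, are i.i.d. and independent of $\mathcal H_{k-1}$, and $m_k\to\infty$.

**A2 (Moments).** For some $p>2$, $E_{k-1}|V_k|^p=O_p(1)$. Decreasing $p$ if necessary, we take $p\le3$.

**A3 (Signal bias).** $\sqrt{m_k}\,\{E_{k-1}(\pi_kV_k)-G_k(q)\}=o_p(1)$. The same holds at $q=1$, where $\pi_k=1$.

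**A4 (Boundary).** $\gamma_k=O_p(1)$, and $\omega_k(M/\sqrt{m_k})=o_p(1)$ for every fixed $M$. The scale $\sigma_k$ is bounded away from zero in probability.

As in the original, a coordinate whose error is identically zero is exempt from the scale condition and is reported exactly. A budget is *nondegenerate* if it has no such coordinate. Standard errors are *consistent* if $\sqrt{m_k}\,\widehat{\mathrm{se}}_k(q)/\sigma_k\to_p1$.

## B Proofs

### B.1 Proof of Lemma 1

Put $u_i=a_i-\pi_i$ and $J_i=\mathbf 1\{|R_i-r|\le h\}$. Each $u_i$ lies in $[-1,1]$ and is a function of the ranks alone.

**Locate the disagreements.** The counts $N_+=\#\{i:R_i>r+h\}$ and $N_-=\#\{i:R_i\ge r-h\}$ are binomial, with means $m(q-h)$ and $m(q+h)$ and variances at most $m/4$. By Chebyshev's inequality, the event $\mathcal E=\{N_+\le qm\le N_-\}$ fails with probability at most $1/(2mh^2)$. On $\mathcal E$, the allocation (1) is one above the window and zero below it. Hence $u_i=u_iJ_i$ and $D=D'+D''$ on $\mathcal E$, where

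$$D'=\frac1{\sqrt m}\sum_iu_iJ_i\{g(R_i)-\gamma\},\qquad D''=\frac1{\sqrt m}\sum_iu_iJ_i\{V_i-g(R_i)\}.$$

**Bound the drift.** Let $N=\sum_i\pi_i\sim\mathrm{Binomial}(m,q)$. The population rule is (1) with $N$ in place of $qm$, and (1) is monotone in that argument. All $u_i$ therefore have the same sign, and $\sum_i|u_i|=|N-qm|$. Thus

$$E|D'|\le\omega(h)\,\frac{E|N-qm|}{\sqrt m}\le\frac{\omega(h)}2.$$

**Bound the noise.** Given all ranks, the coefficients $u_iJ_i$ are fixed, and the residuals $V_i-g(R_i)$ are independent and centered. Thus

$$E(D''^2)=\frac1m\sum_iE\{u_i^2J_i\operatorname{Var}(V_i\mid R_i)\}\le v(h)^2.$$

Taking expectations in $1\wedge|D|\le\mathbf 1_{\mathcal E^c}+|D'|+|D''|$ gives (3). □

### B.2 Proof of Theorem 2

Fix a nondegenerate budget $q$. For $k\in S$, define

$$Z_k=\frac{\widehat G_k(q)-G_k(q)}{\widehat{\mathrm{se}}_k(q)},\qquad T_k=\frac1{\sigma_k\sqrt{m_k}}\sum_{i\in I_k}(\xi_{ki}-E_{k-1}\xi_k).$$

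Set either variable to zero on the event, of vanishing probability, where it is undefined.

**Remove the ranking.** Apply Lemma 1 given $\mathcal H_{k-1}$, with $h=M/\sqrt{m_k}$. Hölder's inequality and A2 give

$$v_k(h)\le(E_{k-1}|V_k|^p)^{1/p}(2h)^{1/2-1/p}=o_p(1).$$

With A4, this yields $E_{k-1}(1\wedge|D_k|)\le1/(2M^2)+o_p(1)$. The left side is at most one, so $\limsup_nE(1\wedge|D_k|)\le1/(2M^2)$. Since $M$ is arbitrary, $D_k=o_p(1)$. Also $ET_k^2\le1$. Identity (2), A3, and consistency of the standard errors now give

$$Z_k=T_k+o_p(1). \tag{6}$$

**Combine the folds.** We use three elementary bounds: $|e^{ix}-1-ix+x^2/2|\le|x|^p$ for real $x$; $|e^{-y}-1+y|\le y^2/2$ for $y\ge0$; and $|z^m-w^m|\le m|z-w|$ for $|z|,|w|\le1$. Applied to the conditionally i.i.d. summands of $T_k$, they give

$$\varepsilon_k(t):=\big|E_{k-1}e^{itT_k}-e^{-t^2/2}\big|\le\frac{|t|^p\,E_{k-1}|\xi_k-E_{k-1}\xi_k|^p}{\sigma_k^p\,m_k^{p/2-1}}+\frac{t^4}{8m_k}.$$

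Since $|\xi_k|\le|V_k|+|\gamma_k|$, the right side is $o_p(1)$ by A2 and A4. As $\varepsilon_k\le2$, we have $E\varepsilon_k(t)\to0$. The earlier $T_j$ are $\mathcal H_{k-1}$-measurable, so, with indices in $S$,

$$\Big|E\,e^{i\sum_{j\le k}t_jT_j}-e^{-t_k^2/2}\,E\,e^{i\sum_{j<k}t_jT_j}\Big|\le E\varepsilon_k(t_k)\to0.$$

Induction on $k$, Lévy's continuity theorem, and (6) show that $Z=(Z_k)_{k\in S}\Rightarrow N(0,I_d)$.

**Find the worst weights.** With probability tending to one, all standard errors are positive. The vectors $x=(\lambda_k\widehat{\mathrm{se}}_k(q))_{k\in S}$ then run through every direction in the nonnegative orthant. For $\kappa\ge0$,

$$\mathcal C_q(\kappa)\iff x^\top Z\le\kappa\|x\|_2\ \text{ for all }x\ge0\iff\|Z^+\|_2\le\kappa. \tag{7}$$

For the second equivalence, take $x=Z^+$ in one direction, and use $x^\top Z\le x^\top Z^+\le\|x\|_2\|Z^+\|_2$ in the other. The set of vectors $Z$ in (7) is an intersection of half-spaces. It is therefore convex, and its boundary has Lebesgue measure zero. The portmanteau theorem gives (5).

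**Read off the conclusions.** By (5), the limiting noncoverage of $\kappa_q$ is at most $\beta_q$. At a budget with exactly reported coordinates, apply (5) to the remaining $d'<d$ coordinates and use $F_{d'}\ge F_d$, with $F_0=1$ on $[0,\infty)$. A union bound over $\mathcal Q$ proves (4).

Finally, conditioning on the signs of $W$ gives

$$F_d(x)=2^{-d}\sum_{j=0}^d\binom djP(\chi_j^2\le x),\qquad\chi_0^2=0.$$

On $[0,\infty)$ this function increases continuously and strictly from $2^{-d}$ toward one. If $0<\beta_q<1-2^{-d}$, then $\kappa_q>0$, $F_d(\kappa_q^2)=1-\beta_q$, and $F_d(\kappa^2)<1-\beta_q$ for $0\le\kappa<\kappa_q$. A negative multiplier covers no more often than zero does. Exactness and minimality follow from (5). □

## C Extensions and standard errors

Theorem 2 does not depend on this appendix.

### C.1 Other coordinates and finite-level scores

**Two-sided bounds.** Apply (7) to $Z$ and to $-Z$. The coverage event becomes $\max(\|Z^+\|_2,\|(-Z)^+\|_2)\le\kappa$. This again describes a convex set, so its probability converges to that of the same event for $W$.

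**Mean and Qini.** The estimate $\widehat G_k(1)$ is a sample mean. It satisfies (2) with summand $V_k$ and no remainder. The Qini estimate $\widehat G_k(q)-q\widehat G_k(1)$ therefore has summand $\xi_k-qV_k$ and remainder $D_k$. A3 controls both biases. Appendix B.2 applies to each such coordinate whose scale is bounded away from zero and consistently estimated, and all coordinates can share one union bound.

**Separated finite-level scores.** Work given $\mathcal H_{k-1}$ and drop $k$. Let $s^*$ be the score level containing the budget, with mass $y$ and with mass $x$ above it. In place of the continuity in A4, suppose that $y$ is bounded away from zero in probability and

$$\sqrt m\,\min(q-x,\ x+y-q)\to_p\infty.$$

This includes the separated case of the original Atomic conditions. Averaging over the keys gives the population rule $\pi=\mathbf 1\{s(X)>s^*\}+\zeta\mathbf 1\{s(X)=s^*\}$, where $\zeta=(q-x)/y$.

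By Chebyshev's inequality, with probability tending to one the sample budget falls in the same level. The key-averaged sample rule then has the same form, with $\widehat\zeta=(q-\widehat x)/\widehat y=\zeta+o_p(1)$. Take $\gamma=E\{V\mid s(X)=s^*\}$, which is $O_p(1)$. Identity (2) uses only the budget constraints, so it holds with

$$D=(\widehat\zeta-\zeta)\cdot\frac1{\sqrt m}\sum_i\mathbf 1\{s(X_i)=s^*\}(V_i-\gamma).$$

The second factor is centered and has variance at most $EV^2$. Hence $D=o_p(1)$, and Appendix B.2 applies from (6) onward.

### C.2 A standard error without resampling

**Proposition 3 (Explicit standard error).** *Assume A1–A4. Fix a version and a nondegenerate budget, and drop $k$. For $m$ large enough that $q+m^{-1/2}<1$, let*

$$\widehat\gamma=\sqrt m\,\{\widehat G(q+m^{-1/2})-\widehat G(q)\},$$

*and let $\widehat\sigma^2$ be the empirical variance of $a_i(q)(V_i-\widehat\gamma)$. Then $\widehat\sigma/\sqrt m$ is a consistent standard error.*

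*Proof.* Expectations are conditional on the history. The increments $w_i=a_i(q+m^{-1/2})-a_i(q)$ lie in $[0,1]$, depend only on the ranks, and sum to $\sqrt m$. Thus $\widehat\gamma-\gamma=m^{-1/2}\sum_iw_i(V_i-\gamma)$.

Take $h=M/\sqrt m$ with $M>1$. By Chebyshev's inequality, the event $\{N_+\le qm,\ qm+\sqrt m\le N_-\}$ fails with probability at most $1/\{2(M-1)^2\}$. On this event, $w_i$ and $u_i$ vanish outside the window. The drift and noise bounds of Appendix B.1, with $w_i$ in place of $u_i$, give

$$E(1\wedge|\widehat\gamma-\gamma|)\le\frac1{2(M-1)^2}+\omega(h)+v(h).$$

On the same event, $m^{-1}\sum_iu_i^2(V_i-\gamma)^2\le m^{-1}\sum_iJ_i(V_i-\gamma)^2$. The right side has mean at most $\{v(h)+|\gamma|\sqrt{2h}\}^2=o_p(1)$. Letting $n\to\infty$ and then $M\to\infty$, we find that

$$a_i(V_i-\widehat\gamma)-\xi_i=u_i(V_i-\gamma)-a_i(\widehat\gamma-\gamma)$$

has empirical mean square $o_p(1)$. Hence $\widehat\sigma$ is within $o_p(1)$ of the empirical standard deviation of the $\xi_i$.

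The empirical mean of the $\xi_i$ is within $o_p(1)$ of $E\xi=O_p(1)$. Truncating $\xi_i^2$ at $L=m^{1/4}$ gives

$$E\Big|\frac1m\sum_i\xi_i^2-E\xi^2\Big|\le\frac L{\sqrt m}+2L^{1-p/2}E|\xi|^p=o_p(1).$$

Therefore $\widehat\sigma-\sigma=o_p(1)$. Since $\sigma$ is bounded away from zero in probability, $\widehat\sigma/\sigma\to_p1$. □
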